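# Active-Trace Complexity Bounds for Learning Convex Sets and Functions in Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of learning convex sets and convex functions under the standard Gaussian measure on $\mathbb R^d$. For arbitrary convex sets, we show that error $\varepsilon$ can be reached with
$$
\exp\widetilde\Theta\big(\min\{d,\sqrt d/\varepsilon\}\big)
$$
samples and operations, and that this many are necessary. The upper bound improves the $d^{O(\sqrt d/\varepsilon^2)}$ bound of Klivans, O'Donnell and Servedio. For convex $1$-Lipschitz functions of $r$ linear forms, we show that the worst-case $L^2$ approximation degree is $\Theta(\min\{\varepsilon^{-2},r^{1/3}\varepsilon^{-4/3}\})$. This degree is also the exponent of $d$ in the correlational query complexity of agnostic learning. The proofs adapt the active-trace estimates that Xin and Zhang developed for nonsmooth Langevin sampling. For sets, Ehrhard's inequality supplies an additional cancellation.

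## 1. Introduction

Learning an unknown convex set $K\subseteq\mathbb R^d$ from labeled Gaussian examples is a basic problem in learning theory. The class has infinite VC dimension for $d\ge2$. Nevertheless, Klivans, O'Donnell and Servedio [11] learn it to error $\varepsilon$ in time $d^{O(\sqrt d/\varepsilon^2)}$, and they prove a $2^{\Omega(\sqrt d)}$ lower bound at constant accuracy. To our knowledge, the power $\varepsilon^{-2}$ in their exponent has not been improved, even for sample complexity.

A parallel gap exists for functions. Ferreira Pinto, Marcussen, Mossel and Nadimpalli [10] learn convex Lipschitz functions with $d^{O(1/\varepsilon^2)}$ samples. Their lower bound has the form $d^{\operatorname{poly}(1/\varepsilon)}$ and applies to correlational statistical queries.

The obstacle for sets is that the existing analysis approximates the indicator $1_K$ itself. Gaussian smoothing for time $t$ changes this indicator by about $\sqrt t$ times the surface area of $K$, which forces $t\lesssim\varepsilon^2$. A classifier only needs the level set at $1/2$. For a smooth boundary, that level set moves at order $t$, with a speed determined by curvature. A general convex set has no pointwise curvature bound.

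Xin and Zhang [19, 20] face the same difficulty in sampling from nonsmooth convex potentials. The Hessian of a convex function is controlled by its trace, and integration by parts bounds the mean of this *active trace* without any smoothness constant. We use the Gaussian active trace as a complexity measure for learning. For a set, it is
$$
\mathsf a(K)=\mathbb E\big[(d-\|X\|^2)1_K(X)\big].
$$

**Main result.** Let $\gamma$ be the Gaussian measure and $P_t$ the Ornstein–Uhlenbeck semigroup. Theorem 5.1 gives the dimension-free estimate
$$
\gamma\big(K\,\triangle\,\{P_t1_K\ge1/2\}\big)\le Ct\,\frac{1+\mathsf a(K)}{\gamma(K)}.
$$
The bound is linear in $t$. For $\varepsilon\ge d^{-1/2}$, it yields a learner that outputs a polynomial threshold function of degree $\widetilde O(\sqrt d/\varepsilon)$. The resulting exponent is optimal up to logarithmic factors, even when membership queries are allowed (Theorem 5.2). In particular, the range of subexponential learning grows from $\varepsilon\gg d^{-1/4}$ to $\varepsilon\gg d^{-1/2}$, up to logarithms.

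For convex Lipschitz functions, the active trace gives the worst-case Hermite tail up to universal constants (Theorem 5.3). Theorem 5.4 then closes the gap in [10].

**Proof approach.** Convexity places the smoothed level set inside $e^tK$. Its false positives are therefore bounded by the effect of a small dilation, which the active trace controls. It remains to show that the level set has almost as much volume as $K$. Ehrhard's inequality implies that the volumes of the level sets form a log-concave function of the level, measured on the Gaussian quantile scale. The first-order term then cancels by symmetry. The remainder is quadratic in the noise sensitivity, and the active trace controls this as well.

Section 2 discusses earlier work, and Sections 3–5 contain the definitions and statements. Sections 6–8 give the proofs.

## 2. Related Work

**Gaussian surface area.** The algorithm of [11] rests on the $O(d^{1/4})$ surface-area bound of Ball [1], which Nazarov [15] showed to be sharp. Pesenti, Slot and Wiedmer [16] improve the $L^1$ approximation degree for surface area $\Gamma$ to $\widetilde O(\Gamma^2/\varepsilon^2)$. This gives agnostic learning of convex sets in time $d^{\widetilde O(\sqrt d/\varepsilon^2)}$. The power $\varepsilon^{-2}$ is necessary for $L^1$ approximation even of a halfspace; see [8, 16]. Our estimator is a standard damped Hermite expansion. The gain comes from analyzing its threshold directly.

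**Active traces and convex influence.** Xin and Zhang bound the mean Hessian trace by integration by parts [20, Lemma 7.1]. They use such averaged bounds to control gradient differences at two nearby random points [20, Lemma 7.6 and Proposition 8.1]. Proposition 6.2 below is the Gaussian form of that argument, and Proposition 6.1 is its counterpart for sets. Their Poisson corrector is not needed here.

Up to normalization, $\mathsf a(K)$ is the total convex influence of De, Nadimpalli and Servedio [5, 6], who also identify it as a dilation derivative. The outward-prism argument in Section 7 is Nazarov's [15].

**Threshold dynamics.** Smoothing an indicator and thresholding at $1/2$ is the Merriman–Bence–Osher scheme for mean curvature flow [14]. Its order-$t$ displacement is classical for smooth boundaries in fixed dimension. Learning requires an estimate that is uniform over convex sets and explicit in $d$.

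**Lipschitz functions and lower bounds.** Degree $O(\varepsilon^{-2})$ suffices for every $1$-Lipschitz function; see [10, 12] for learning algorithms. The exponent $4/3$ is known for a single ReLU [7]. Our extremal functions are related to the superconcentration of Gaussian maxima [4]. The passage from approximation degree to correlational lower bounds follows [8].

The lower bound for sets uses the random-polytope method of [11, 15]. We include it to make the dependence on $\varepsilon$ explicit. The new part of Theorem 5.2 is the upper bound that matches it.

## 3. Preliminaries

### 3.1 Basic notation

Throughout, $X,Z$ are independent with law $\gamma=N(0,I_d)$, and $X_\theta=X\cos\theta+Z\sin\theta$. Function norms and inner products refer to $\gamma$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive universal constants whose values may vary. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(ed/\varepsilon)$.

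Let $(h_\alpha)$ be the orthonormal Hermite basis. Write $f^{=j}$, $f^{\le k}$ and $f^{>k}$ for the projections of $f$ by degree, and set $W_j=\|f^{=j}\|_2^2$. The semigroup
$$
P_tf(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)
$$
multiplies $f^{=j}$ by $e^{-tj}$. For Lipschitz $f$, one has $\mathbb E\|\nabla f\|^2=\sum_jjW_j$ and
$$
m_f(\theta):=\tfrac12\mathbb E\|\nabla f(X_\theta)-\nabla f(X)\|^2=\sum_{j\ge1}jW_j(1-\cos^{j-1}\theta).\tag{3.1}
$$

### 3.2 Gaussian inequalities and the active trace

We use four classical facts.

* **Log-concavity** [18]. For convex $A,B$ and $0<s<1$, $\gamma((1-s)A+sB)\ge\gamma(A)^{1-s}\gamma(B)^s$.
* **Ehrhard's inequality** [9]. If also $\gamma(A),\gamma(B)\in(0,1)$, then
$$\Phi^{-1}\big(\gamma((1-s)A+sB)\big)\ge(1-s)\Phi^{-1}(\gamma(A))+s\Phi^{-1}(\gamma(B)).$$
* **Borell's inequality** [3]. For $0\le\theta\le\pi/2$, halfspaces minimize $\mathbb P(X\in A,X_\theta\notin A)$ among measurable sets of a given Gaussian volume.
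* **Rotation inequality** [13, 17]. For a Lipschitz $C^1$ map $F$ into a Euclidean space,
$$
\mathbb E\|F(X_\theta)-F(X)\|\le\theta\,\mathbb E\|DF(X)Z\|.\tag{3.2}
$$

The last fact follows by differentiating $F(X_u)$, since $(X_u,\partial_uX_u)$ has the law of $(X,Z)$.

For $f\in L^2(\gamma)$, define the *active trace*
$$
\mathsf a(f):=\mathbb E\big[(\|X\|^2-d)f(X)\big].
$$
For a set, put $\mathsf a(K):=\mathsf a(1_{K^c})$. Gaussian integration by parts gives $\mathsf a(f)=\mathbb E\langle X,\nabla f(X)\rangle$ for Lipschitz $f$. If $f$ also has a bounded Hessian, then $\mathsf a(f)=\mathbb E\operatorname{tr}\nabla^2f$. For sets, a change of variables gives
$$
\mathsf a(K)=\frac{\mathrm d}{\mathrm d\lambda}\gamma(\lambda K)\Big|_{\lambda=1}.\tag{3.3}
$$

## 4. Problem Setup and Standing Assumptions

Let $0<\varepsilon\le1$. Learners may be randomized and improper, and must succeed with probability at least $2/3$.

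**Convex sets.** The learner receives independent examples $(X^{(i)},1_K(X^{(i)}))$ with $X^{(i)}\sim\gamma$. It must return $\widehat K$ with $\gamma(K\triangle\widehat K)\le\varepsilon$. Convex sets have null boundaries, so we take $K$ closed. In the agnostic version, the binary labels are arbitrary, and the learner must come within $\varepsilon$ of the error of the best convex set.

Given $t$, $k$ and $M$ examples, our algorithm returns $\widehat K=\{\widehat g\ge1/2\}$, where
$$
\widehat g=\sum_{|\alpha|\le k}e^{-t|\alpha|}\Big(\frac1M\sum_{i=1}^M1_K(X^{(i)})\,h_\alpha(X^{(i)})\Big)h_\alpha.\tag{4.1}
$$

**Convex functions.** For $1\le r\le d$, let $\mathcal F_{d,r}$ consist of the convex $1$-Lipschitz functions that depend only on the projection onto some $r$-dimensional subspace. In agnostic learning, $(X,Y)$ has Gaussian first marginal, and we assume $\mathbb EY^2\le\varepsilon^{-2}$. The output $g$ must satisfy
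$$
\|g(X)-Y\|_2\le\inf_{f\in\mathcal F_{d,r}}\|f(X)-Y\|_2+\varepsilon.
$$
A *correlational query* of tolerance $\tau$ submits a function $u$ with $\|u\|_2\le1$. It receives $\mathbb E[Yu(X)]$ up to an adversarial error of at most $\tau$.

## 5. Main Results

**Theorem 5.1 (Threshold error at fixed smoothing).** *Let $K$ be convex with $\gamma(K)>0$, and let $0<t\le1$. For every $g\in L^2(\gamma)$,*
$$
\gamma\big(K\triangle\{g\ge1/2\}\big)\le Ct\,\frac{1+\mathsf a(K)}{\gamma(K)}+C\|g-P_t1_K\|_2^{2/3}.
$$

For sufficiently small $c$ and large $C$, define
$$
B=\frac8\varepsilon+2\sqrt{d\log\frac8\varepsilon},\qquad t=\frac{c\varepsilon}B,\qquad k=\Big\lceil\frac Ct\log\frac e\varepsilon\Big\rceil,\qquad D=\binom{d+k}k.\tag{5.1}
$$
When $\varepsilon\ge d^{-1/2}$, this gives $k=O\big(\sqrt d\,\varepsilon^{-1}\log^{3/2}(e/\varepsilon)\big)$.

**Theorem 5.2 (Complexity of learning convex sets).**

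1. *With the parameters (5.1), algorithm (4.1) learns every convex set from $O(D/\varepsilon^3)$ examples, using $\operatorname{poly}(D,1/\varepsilon)$ arithmetic operations. Moreover, $\log D=\widetilde O(\min\{d,\sqrt d/\varepsilon\})$.*
2. *With unrestricted computation, $O(D/\varepsilon^2)$ examples suffice for agnostic learning to excess error $2\varepsilon$.*
3. *If $d\ge C$ and $\varepsilon\le c$, every learner needs at least $\exp(c\min\{d,\sqrt d/\varepsilon\})$ examples or membership queries.*

**Theorem 5.3 (Hermite tails of convex functions).** *For every convex $1$-Lipschitz $f$ and every integer $k\ge1$,*
$$
\|f^{>k}\|_2^2\le\min\Big\{\frac1k,\frac{3\,\mathsf a(f)}{k^{3/2}}\Big\}.
$$
*For all $1\le r\le d$,*
$$
c\,\frac{\sqrt{\min\{r,k\}}}{k^{3/2}}\le\sup_{f\in\mathcal F_{d,r}}\|f^{>k}\|_2^2\le3\,\frac{\sqrt{\min\{r,k\}}}{k^{3/2}}.
$$
*The lower bound is achieved by a function of $\min\{r,k\}$ variables.*

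**Theorem 5.4 (Complexity of learning convex functions).** *Set $k_*=\min\{\varepsilon^{-2},r^{1/3}\varepsilon^{-4/3}\}$.*

1. *The class $\mathcal F_{d,r}$ is agnostically learnable with $(d+1)^{O(k_*)}$ correlational queries of tolerance $(d+1)^{-O(k_*)}$.*
2. *Suppose $d\ge C$, $\varepsilon\le c$ and $k_*\le d^{1/4}$. Every agnostic learner using $Q$ correlational queries of tolerance $\tau\le1/2$ satisfies $(Q+1)/\tau^2\ge d^{ck_*}$.*
3. *If $d\ge C$ and $\varepsilon\le c$, learning $\mathcal F_{d,d}$ to $L^2$ error $\varepsilon$ requires $\exp(c\min\{d,\varepsilon^{-2}\})$ function values. This holds for all algorithms, even with exact values at adaptively chosen points.*

## 6. Proof of the Main Results

We first state three technical inputs and deduce the theorems from them. Propositions 6.1 and 6.2 are proved in Section 7, and Proposition 6.3 in Section 8.

### 6.1 The technical inputs

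For a convex set $K$ of positive volume and $0<t\le1$, write
$$
p=\gamma(K),\qquad\mathsf a=\mathsf a(K),\qquad v=P_t1_K,\qquad\nu=\mathbb E[v(1-v)].
$$

**Proposition 6.1 (Active-trace estimates for sets).** *One has*
$$
-\tfrac12\le\mathsf a\le2p\sqrt{d\log(1/p)},\tag{6.1}
$$
$$
\nu^2\le2t(1+\mathsf a).\tag{6.2}
$$
*If $t(1+\mathsf a)\le p$, then also*
$$
\gamma(e^tK\setminus K)\le8t(1+\mathsf a).\tag{6.3}
$$

**Proposition 6.2 (Two-point estimate for functions).** *If $f$ is convex and $1$-Lipschitz, then $m_f(\theta)\le\theta\,\mathsf a(f)$ for $0\le\theta\le1$. If $f\in\mathcal F_{d,r}$, then $\mathsf a(f)\le\sqrt r$.*

**Proposition 6.3 (Hard instances).**

1. *There is a universal $c_0\in(0,1]$ with the following property. For every $r\ge1$ and $0<\theta\le r^{-1/2}$, some convex $1$-Lipschitz $f$ on $\mathbb R^r$ has $m_f(\theta)\ge c_0\sqrt r\,\theta$.*
2. *Let $C\le L\le d/8$. No algorithm using at most $e^{L/3}$ adaptive evaluations learns all convex sets to error $c\min\{1,\sqrt d/L\}$. No such algorithm learns $\mathcal F_{d,d}$ to $L^2$ error $c/\sqrt L$.*

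### 6.2 Cancellation at the middle level

Assume $K\ne\mathbb R^d$. Then $0<v<1$ everywhere, so we may define
$$
q=\Phi^{-1}(v),\qquad F(u)=\gamma(q\ge u).
$$

**Lemma 6.4 (Level-set volumes).** *For $0\le u\le1/2$,*
$$
p-F(0)\le C\nu^2/p,\qquad F(-u)-F(u)\le C(u+\nu^2/p).
$$

*Proof.* **Step 1: log-concavity and the mean.** Write $v(x)=\gamma(A_x)$, where $A_x=(K-e^{-t}x)/\sqrt{1-e^{-2t}}$. Convexity of $K$ gives
$$
A_{(1-s)x+sy}=(1-s)A_x+sA_y.
$$
By Ehrhard's inequality, $q$ is concave. Hence
$$
(1-s)\{q\ge u_0\}+s\{q\ge u_1\}\subseteq\{q\ge(1-s)u_0+su_1\},
$$
and $F$ is log-concave. If $U\sim N(0,1)$ is independent of $X$, invariance of $\gamma$ gives
$$
p=\mathbb E\,\Phi(q(X))=\mathbb P(U\le q(X))=\mathbb EF(U).\tag{6.4}
$$

**Step 2: a first-order bound.** Fix $|u|\le1$. On $\{q\ge u\}$ we have $v\ge\Phi(-1)>1/7$. On the complement we have $1-v>1/7$. In both cases, $|v-1_{\{q\ge u\}}|\le7v(1-v)$. Therefore
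$$
|F(u)-p|\le7\nu\qquad(|u|\le1).\tag{6.5}
$$

**Step 3: cancellation.** Suppose $\nu\le p/14$. By (6.5), $p/2\le F\le3p/2$ on $[-1,1]$. The convex nondecreasing function $\psi=-\log F$ satisfies $\psi(1)-\psi(-1)\le28\nu/p$. Its subgradients on $[-1/2,1/2]$ thus lie in $[0,\kappa]$, where $\kappa=56\nu/p$.

Let $\kappa_0$ be a subgradient at zero. Then $F(u)\le F(0)e^{-\kappa_0u}$ for every real $u$. Equation (6.4) gives $p\le F(0)e^{\kappa^2/2}$, and so
$$
p-F(0)\le p\kappa^2/2\le C\nu^2/p.
$$
On $[-1/2,1/2]$, the function $F$ is Lipschitz with constant $3p\kappa/2=84\nu\le21$. This gives the second assertion.

If instead $\nu>p/14$, then $p\le196\nu^2/p$. Both assertions now follow from $p-F(0)\le p$ and Markov's inequality $F(-u)\le p/\Phi(-1/2)$. ∎

### 6.3 Proof of the fixed-smoothing theorem

*Proof of Theorem 5.1.* Put $\zeta=\|g-v\|_2$. Since the left side is at most one, we may assume $t(1+\mathsf a)\le p$ and $\zeta^{2/3}\le1/2$. The case $K=\mathbb R^d$ follows from Chebyshev's inequality.

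Otherwise, let $K_t=\{v\ge1/2\}$. If $e^{-t}x\notin K$, a hyperplane strictly separates this point from $K$, and so $v(x)<1/2$. Thus $K_t\subseteq e^tK$. Lemma 6.4, (6.2) and (6.3) yield
$$
\gamma(K\triangle K_t)=p-F(0)+2\gamma(K_t\setminus K)\le Ct(1+\mathsf a)/p.\tag{6.6}
$$

For $0<u\le1/2$, we have $\Phi(u)-1/2\ge u/3$. Consequently,
$$
K_t\triangle\{g\ge1/2\}\subseteq\{-u\le q<u\}\cup\{|g-v|\ge u/3\}.
$$
The right side has measure at most $C(u+\nu^2/p)+9\zeta^2/u^2$. Take $u=\zeta^{2/3}$, apply (6.2), and add (6.6). When $\zeta=0$, (6.6) alone suffices. ∎

### 6.4 Proof of the complexity theorem for sets

*Proof of Theorem 5.2.* Each empirical coefficient in (4.1) is unbiased and has variance at most $1/M$. Parseval's identity gives
$$
\mathbb E\|\widehat g-v\|_2^2\le e^{-2tk}+D/M.
$$
Take $M=\lceil CD/\varepsilon^3\rceil$. With probability at least $2/3$, we then have $\zeta^2:=\|\widehat g-v\|_2^2\le c\varepsilon^3$, where $c$ can be made arbitrarily small.

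If $p\ge\varepsilon/8$, (6.1) gives $(1+\mathsf a)/p\le B$. Theorem 5.1 bounds the error by $CtB+C\zeta^{2/3}\le\varepsilon$. If $p<\varepsilon/8$, including $p=0$, Markov's inequality bounds the error by
$$
p+2\|\widehat g\|_1\le3p+2\zeta\le\varepsilon.
$$

The Hermite recurrence computes all coefficients in $\operatorname{poly}(D,M)$ operations. To bound $\log D$, use $D\le(d+1)^k$ when $\varepsilon\ge d^{-1/2}$ and $D\le(k+1)^d$ otherwise. This proves part 1.

In particular, every convex set is within $\varepsilon$ of a polynomial threshold function of degree $k$. These functions have VC dimension at most $D$, so empirical risk minimization over them proves part 2.

For part 3, apply Proposition 6.3(2) with $L=c_1\min\{d,\sqrt d/\varepsilon\}$ and $c_1$ small. A random example can be simulated by one evaluation. ∎

### 6.5 Proof of the Hermite-tail theorem

*Proof of Theorem 5.3.* For an integer $\ell\ge1$, set $T(\ell)=\sum_{j>\ell}jW_j$. The Lipschitz bound gives $T(\ell)\le1$. For $\theta=\ell^{-1/2}$ and $j>\ell$,
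$$
1-\cos^{j-1}\theta\ge1-e^{-1/2}>1/3.
$$
Hence (3.1) and Proposition 6.2 imply
$$
T(\ell)\le3\,\mathsf a(f)/\sqrt\ell.\tag{6.7}
$$
Both upper bounds follow from $\|f^{>k}\|_2^2\le T(k)/k$.

For the lower bound, put $r'=\min\{r,k\}$, $\delta=c_0/6$ and $\theta=\delta/\sqrt k$. Take $f$ on $\mathbb R^{r'}$ from Proposition 6.3(1). Then $T(\ell)\le3\sqrt{r'/\ell}$ by (6.7). The degrees $j\le k$ contribute to (3.1) at most
$$
\frac{\theta^2}2\sum_{j\le k}(j-1)jW_j\le\frac{\theta^2}2\sum_{\ell=1}^{k-1}T(\ell)\le3\delta^2\sqrt{r'/k}.
$$
For an integer $J\ge2$, the degrees $j>Jk$ contribute at most $3\sqrt{r'/(Jk)}$. Therefore
$$
\sum_{k<j\le Jk}jW_j\ge\Big(\frac{c_0^2}{12}-\frac3{\sqrt J}\Big)\sqrt{r'/k}.
$$
Choose $J$ to be a large universal constant and divide by $Jk$. ∎

### 6.6 Proof of the complexity theorem for functions

*Proof of Theorem 5.4.* **Part 1.** Take $k=\lceil12k_*\rceil$. Theorem 5.3 gives $\|f^{>k}\|_2\le\varepsilon/2$ throughout $\mathcal F_{d,r}$. The projection of $Y$ onto polynomials of degree at most $k$ therefore has excess error at most $\varepsilon/2$. Query its $D=\binom{d+k}k$ coefficients with tolerance $\varepsilon/(2\sqrt D)$.

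**Part 2.** Take $k=\lfloor c_1k_*\rfloor\ge1$ with $c_1$ small. Theorem 5.3 supplies $f$ on $\mathbb R^{r'}$, where $r'=\min\{r,k\}$, with $\eta:=\|f^{>k}\|_2\ge4\varepsilon$. Subtract its mean, so that $\eta\le\|f\|_2\le1$.

For a uniformly random $d\times r'$ matrix $V$ with orthonormal columns, use the labels
$$
Y=y_V(X),\qquad y_V(x)=\eta^{-2}f^{>k}(V^\top x).
$$
Then $\|y_V\|_2=\eta^{-1}$, and
$$
\|f(V^\top\cdot)-y_V\|_2\le\sqrt{\eta^{-2}-1}\le\eta^{-1}-\eta/2.
$$
A successful output $g$ satisfies $\|g-y_V\|_2\le\eta^{-1}-\eta/4$. Squaring gives
$$
2\langle g,y_V\rangle\ge\|g\|_2^2+1/4\ge\|g\|_2.
$$
Thus $g\ne0$, and $g/\|g\|_2$ has correlation at least $1/2$ with $y_V$.

Let $V'$ be an independent copy of $V$. The degree-$j$ Hermite tensors of $y_V$ and $y_{V'}$ are paired through $(V^\top V')^{\otimes j}$. Hence
$$
|\langle y_V,y_{V'}\rangle|\le\eta^{-2}\|V^\top V'\|_{\mathrm{op}}^{k+1}.
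$$
Each entry of $V^\top V'$ is distributed as a coordinate of a uniform unit vector, whose $L^{2k+2}$ norm is at most $\sqrt{(2k+2)/d}$. Bound the operator norm by the Frobenius norm and apply Minkowski's inequality. For every fixed $u$ with $\|u\|_2\le1$, Cauchy–Schwarz in $L^2\otimes L^2$ then gives
$$
\mathbb E_V\langle u,y_V\rangle^2\le\big(\mathbb E\langle y_V,y_{V'}\rangle^2\big)^{1/2}\le\eta^{-2}\Big(k\sqrt{\tfrac{2k+2}d}\Big)^{k+1}\le d^{-k/10}.
$$
The last step uses $k\le d^{1/4}$, $\eta^{-2}\le Ck^{3/2}$ and $d\ge C$.

Let the oracle answer zero whenever it may. Fix the learner's randomness and consider its run on all-zero answers. Its queries and normalized output do not depend on $V$. Success requires one of these $Q+1$ functions to have correlation at least $\tau$ with $y_V$ in absolute value. This event has probability at most $(Q+1)d^{-k/10}/\tau^2$, which proves part 2.

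**Part 3.** Apply Proposition 6.3(2) with $L=c_1\min\{d,\varepsilon^{-2}\}$. ∎

## 7. Active-Trace Estimates

### 7.1 Convex sets

*Proof of Proposition 6.1.* **Step 1: the upper trace bound.** For $s>0$,
$$
\mathbb Ee^{s(d-\|X\|^2)}=e^{sd}(1+2s)^{-d/2}\le e^{ds^2}.
$$
Jensen's inequality, conditional on $X\in K$, gives $s\mathsf a/p\le ds^2+\log(1/p)$. Optimizing $s$ proves the upper bound in (6.1).

**Step 2: noise sensitivity.** Both $\mathsf a$ and $\nu$ are continuous under $L^2$ convergence of indicators. For (6.2) and the lower bound in (6.1), we may therefore assume that $K$ is a bounded polytope with nonempty interior.

Let its $i$th facet lie in $\{\langle n_i,x\rangle=b_i\}$, with outer unit normal $n_i$. Let $s_i$ be the integral of the Gaussian density over this facet, and put $\Gamma=\sum_is_i$. The divergence theorem gives
$$
\mathsf a=\sum_is_ib_i.\tag{7.1}
$$
The outward normal prisms over the relative interiors of the facets are disjoint, because projection onto $K$ is unique. Adding their volumes gives
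$$
\sum_is_i\mu(b_i)\le1,\qquad\mu(b):=\int_0^\infty e^{-bu-u^2/2}\,\mathrm du.
$$

For $b\ge0$, let $E$ be exponential with rate $1+b$. Since $\mathbb E(E-E^2/2)\ge0$, Jensen's inequality gives
$$
\mu(b)=\frac{\mathbb Ee^{E-E^2/2}}{1+b}\ge\frac1{1+b}.
$$
For $b<0$, we have $\mu(b)\ge\mu(0)\ge1$. Integrating over $[0,2|b|]$ also gives $\mu(b)\ge2|b|$. Writing $b^\pm$ for positive and negative parts, we obtain
$$
\sum_i\frac{s_i}{1+b_i^+}\le1,\qquad\sum_is_ib_i^-\le\frac12.\tag{7.2}
$$
In particular, $\mathsf a\ge-1/2$. By Cauchy–Schwarz, (7.1) and (7.2),
$$
\Gamma^2\le\sum_is_i(1+b_i^+)\le\Gamma+\mathsf a+\tfrac12.
$$
Using $\Gamma\le(\Gamma^2+1)/2$ gives $\Gamma^2\le2(1+\mathsf a)$.

Now put $\theta=\arccos(e^{-2t})\le2\sqrt t$. Then
$$
\nu=p-\langle1_K,P_{2t}1_K\rangle=\tfrac12\mathbb E|1_K(X_\theta)-1_K(X)|.
$$
Applying (3.2) to mollifications of $1_K$ gives $\nu\le\theta\Gamma/\sqrt{2\pi}\le\sqrt t\,\Gamma$. This proves (6.2).

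**Step 3: dilation.** Return to a general closed convex $K$. The function $\lambda\mapsto\gamma(\lambda K)$ is log-concave. Take $\lambda=e^t\le1+2t$. By (3.3) and the assumption $t(1+\mathsf a)\le p$,
$$
\gamma(\lambda K)\le p\,e^{(\lambda-1)\mathsf a/p}\le p\,e^{2t(1+\mathsf a)/p}\le p+7t(1+\mathsf a).
$$

Let $x_0$ be the point of $K$ nearest the origin. If $x_0=0$, then $K\subseteq\lambda K$. Otherwise, convexity gives $K+(\lambda-1)x_0\subseteq\lambda K$. Each line parallel to $x_0$ meets $\lambda K$ in an interval, so it meets $K\setminus\lambda K$ in length at most $(\lambda-1)\|x_0\|$. On $K$, the coordinate in direction $x_0$ is at least $\|x_0\|$. Hence
$$
\gamma(K\setminus\lambda K)\le(\lambda-1)\|x_0\|\varphi(\|x_0\|)\le t/2\le t(1+\mathsf a).
$$
The identity $\gamma(\lambda K\setminus K)=\gamma(\lambda K)-p+\gamma(K\setminus\lambda K)$ now proves (6.3). ∎

### 7.2 Convex functions

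*Proof of Proposition 6.2.* For $s>0$, the function $f_s=P_sf$ is smooth, convex and $1$-Lipschitz, with bounded Hessian. The Frobenius norm of a positive semidefinite matrix is at most its trace. Gradient differences have norm at most $2$, so (3.2) gives
$$
m_{f_s}(\theta)\le\mathbb E\|\nabla f_s(X_\theta)-\nabla f_s(X)\|\le\theta\,\mathbb E\operatorname{tr}\nabla^2f_s=\theta e^{-2s}\mathsf a(f).
$$
Let $s\downarrow0$, using $\nabla f_s=e^{-s}P_s\nabla f\to\nabla f$ in $L^2$.

If $f$ depends only on an orthogonal projection $\Pi$ of rank $r$, then $\mathsf a(f)=\mathbb E\langle\Pi X,\nabla f(X)\rangle\le\sqrt r$. ∎

## 8. Spherical Caps and Hard Instances

### 8.1 Cap estimates

In dimension $n\ge3$, let $\omega(\beta)$ be the probability that a uniform unit vector has first coordinate greater than $\beta$. This coordinate has density $c_n(1-u^2)^{(n-3)/2}$ with $c_n\asymp\sqrt n$. Thus $\omega$ is log-concave. We also have
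$$
ce^{-Cn\beta^2}\le\omega(\beta)\le e^{-n\beta^2/2}\qquad(0\le\beta\le3/4).\tag{8.1}
$$
The upper bound is [2, Lemma 2.2]. The lower bound follows by integrating the density over $[\beta,\beta+1/(8\sqrt n)]$.

Let $N$ be a positive integer with $L=\log(4N)\le n/8$, and choose $\beta$ with $\omega(\beta)=1/(4N)$. Then $0<\beta\le\sqrt{2L/n}\le1/2$. For unit vectors $w_1,\dots,w_N$ and $S\subseteq[N]$, define
$$
f_S(x)=\max\Big\{\beta\|x\|,\ \max_{i\in S}\langle w_i,x\rangle\Big\},\qquad\mathcal C_i=\{x:\langle w_i,x\rangle>\beta\|x\|\}.
$$
Each $f_S$ is convex and $1$-Lipschitz, and $\gamma(\mathcal C_i)=1/(4N)$.

### 8.2 Sharpness of the two-point estimate

*Proof of Proposition 6.3(1).* If $r<32$, take $f(x)=\max\{x_1,0\}$, for which $m_f(\theta)=\theta/(2\pi)$.

Otherwise, use $n=r$ and choose $N$ with $r/16\le L\le r/8$. Draw the $w_i$ independently and uniformly, and put $f=f_{[N]}$. If $X$ lies in exactly one cone $\mathcal C_i$ and $X_\theta$ lies in none, the two gradients almost surely differ by at least $1-\beta\ge1/2$. Given $X$ and $X_\theta$, each other cone misses both points independently with probability at least $1-1/(2N)$. Therefore
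$$
\mathbb E_w\,m_f(\theta)\ge\frac N{16}\,\mathbb P(X\in\mathcal C_1,\ X_\theta\notin\mathcal C_1).
$$

Define $s$ by $\Phi(-s)=1/(4N)$, so that $c\sqrt r\le s\le\sqrt r/2$. Borell's inequality and the bivariate normal formula give
$$
\mathbb P(X\in\mathcal C_1,X_\theta\notin\mathcal C_1)\ge\frac1{2\pi}\int_0^\theta e^{-s^2/(1+\cos u)}\,\mathrm du\ge c\,\theta\varphi(s)\ge\frac{c\,\theta s}{4N}.
$$
The middle inequality uses $\theta s\le1/2$ and $(1+\cos u)^{-1}\le(1+u^2)/2$ on $[0,1]$. Some choice of the $w_i$ therefore has $m_f(\theta)\ge c_0\sqrt r\,\theta$. ∎

### 8.3 Evaluation lower bounds

*Proof of Proposition 6.3(2).* **Step 1: disjoint regions.** Use $n=d$. Decrease $L$ by at most $\log2$ so that $N=e^L/4$ is an integer. The number of evaluations is then $M\le e^{L/2}$. Since $L\ge C$, (8.1) gives $\beta\sqrt d\ge c\sqrt L$.

Convexity of $-\log\omega$ and (8.1) give, for $0<\delta\le1/2$,
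$$
-\log\omega((1+\delta)\beta)\le(1-2\delta)L-2\delta\log\omega(3\beta/2)\le L+C\delta L.
$$
Choose $\delta=c/L$ so that $\omega((1+\delta)\beta)\ge1/(8N)$. Define the disjoint cones
$$
R_i=\{x:\langle w_i,x\rangle>(1+\delta)\beta\|x\|\}\setminus\bigcup_{j\ne i}\mathcal C_j.
$$
Always $\gamma(R_i)\le1/(4N)$. For independent uniform $w_i$, the expected total volume is at least $\frac18(1-\frac1{4N})^{N-1}\ge\frac1{16}$. Fix vectors with $\sum_i\gamma(R_i)\ge1/16$.

**Step 2: counting outputs.** Let $A$ be a rotation-invariant set of volume $a>0$. Then $\gamma(R_i\cap A)=a\gamma(R_i)$. Draw $S\subseteq[N]$ uniformly. For a fixed Boolean function $b$, put
$$
e_S(b)=\sum_i\gamma\{x\in R_i\cap A:b(x)\ne1_{\{i\in S\}}\}.
$$
The summands are independent and lie in $[0,a/(4N)]$. Their sum has mean at least $a/32$. Hoeffding's inequality gives
$$
\mathbb P\big(e_S(b)\le a/64\big)\le e^{-N/128}.
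$$

Suppose each evaluation has at most $N+1$ possible answers as $S$ varies. For fixed internal randomness, the learner has at most $(N+1)^M$ possible outputs. Its probability of achieving $e_S\le a/64$ is thus at most $(N+1)^Me^{-N/128}<2/3$.

**Step 3: sets.** Take
$$
K_S=\{x:\langle w_i,x\rangle\le\beta\sqrt d\ \text{ for all }i\in S\},\qquad A=\Big\{\frac{\sqrt d}{1+\delta}\le\|x\|\le\sqrt d\Big\}.
$$
On $R_i\cap A$, we have $x\notin K_S$ exactly when $i\in S$. Hence $\gamma(K_S\triangle\widehat K)\ge e_S(1_{\widehat K^c})$. The density of $\|X\|$ is bounded below by a universal constant on $[\sqrt d-1,\sqrt d]$, so $a\ge c\min\{1,\sqrt d/L\}$. Step 2 proves the claim for sets.

**Step 4: functions.** Take the targets $f_S$ and $A=\{\|x\|\ge\sqrt d/2\}$, so that $a\ge1/2$. At any point, $f_S$ takes one of at most $N+1$ values. On $R_i$, it equals $\beta\|x\|$ if $i\notin S$ and exceeds $(1+\delta)\beta\|x\|$ if $i\in S$.

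For an output $g$, let $b$ indicate the set $\{g(x)>(1+\delta/2)\beta\|x\|\}$. Then
$$
\|g-f_S\|_2\ge\|g-f_S\|_1\ge\frac{\delta\beta\sqrt d}4\,e_S(b)\ge\frac c{\sqrt L}\,e_S(b).
$$
Step 2 completes the proof. ∎

## 9. Conclusion

The active trace controls the error of a smoothed and thresholded convex indicator at order $t$. This determines the exponent $\widetilde\Theta(\min\{d,\sqrt d/\varepsilon\})$ for learning convex sets under the Gaussian measure. The same quantity gives sharp Hermite tails and correlational query exponents for convex Lipschitz functions.

Two questions remain open. The unconditional sample bounds match only up to logarithmic factors in the exponent. For agnostic learning of convex sets, the improvement concerns samples, and we do not obtain the same running time.

## References

1. K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.
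2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
3. C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
4. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
5. A. De, S. Nadimpalli and R. Servedio. Convex influences. *ITCS*, 2022.
6. A. De, S. Nadimpalli and R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. *FOCS*, 2024.
7. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
8. I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
9. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.
10. R. Ferreira Pinto Jr., C. Marcussen, E. Mossel and S. Nadimpalli. Learning and testing convex functions. arXiv preprint, 2025.
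11. A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
12. J. Lange, C. Marcussen and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
13. M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 1994.
14. B. Merriman, J. Bence and S. Osher. Motion of multiple junctions: A level set approach. *J. Comput. Phys.* 112, 1994.
15. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.
16. L. Pesenti, L. Slot and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
17. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.
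18. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
19. Y. Xin and Z. Zhang. Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467, 2026.
20. Y. Xin and Z. Zhang. Poisson-corrector complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2609.12594, 2026.
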